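# Dynamic Resource Allocation with Correlated Gaussian Prices: A Tight Square-Root-Logarithmic Guarantee

Claude

*Autonomous unpublished manuscript*

This paper determines, up to constant factors, the worst-case fraction of hindsight revenue that can be earned online when both prices and demands are volatile. Demand is divisible. Prices and demands are positive parts of an observed Gaussian process with known law and nonnegative mean. The covariance is arbitrary across products and time, except that the correlation of a price with its own demand is bounded away from $-1$. If each product uses at most $L$ resources, the optimal fraction is $\Theta(1/\sqrt{\log 2L})$. The guarantee does not depend on the horizon, the size of the network, or the volatility. It is attained by a model predictive control scheme that reoptimizes over scenarios only weakly correlated with the observed history. A version that solves $O(\log 2K)$ linear programs per period attains the optimal order in terms of the total number $K$ of resources. The matching impossibility result holds even with deterministic demand and prices that are independent across periods.

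*Key words:* model predictive control; network revenue management; prophet inequalities; correlated values; hypercontractivity

---

**1. Introduction.** We study the following allocation problem. Demand arrives over time at a set of sources and must be routed along edges or discarded. A unit routed along an edge earns the current price of that edge and consumes a bundle of resources, of which there is a fixed initial stock. The goal is to earn a large fraction of what a clairvoyant would earn.

Ciocan and Farias [6] studied this problem with fixed prices and Gaussian demand rates. For a constant mean and a nondecreasing concave variance, they showed that frequent reoptimization earns at least 0.342 of the clairvoyant's revenue, however large or correlated the shocks are. With a time-varying forecast they obtained 0.2. Their work opened a middle ground between nearly deterministic demand and adversarial demand.

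A market shock, however, changes what customers will pay as well as how many of them arrive. Both of their main applications show this.

(i) *Network revenue management.* A surge of interest in a destination raises the fares obtainable on every itinerary that serves it, and the effect persists.

(ii) *Ad display.* The value of an impression moves with conversion rates and outside bids, which respond to factors shared by many advertisers.

Volatile prices are harder than volatile volumes. Correlated values are the classical obstruction to prophet inequalities. Section 2.2 shows that Gaussian marginals no longer give any guarantee, and that the fluid relaxation can be arbitrarily loose. We show that *joint* Gaussianity restores a strong guarantee on every network, and we find its exact order.

**1.1. Contributions.** All results concern divisible demand and, unless stated otherwise, the Gaussian model of Assumption 2.1. Constants in the guarantees depend only on the correlation bound in that assumption.

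(i) *A damped scenario scheme.* In each period the scheme draws scenarios that have a small correlation $\rho$ with the observed history. It solves their offline problems and averages the current decisions. With $O(\log 2K)$ scenarios per period, it earns an $\Omega(1/\sqrt{\log 2K})$ fraction of the hindsight revenue (Theorem 3.1).

(ii) *A guarantee free of network size.* With exact averages and suitable booking limits, $K$ can be replaced by the number $L$ of resources that one edge uses (Theorem 4.2). Networks with short itineraries therefore admit a constant guarantee. One tuning keeps this order of guarantee and is also nearly optimal when volatility is small.

(iii) *A matching impossibility result.* On some networks with at most $K$ resources, no policy earns more than an $O(1/\sqrt{\log 2K})$ fraction (Theorem 5.1). Both guarantees are thus of optimal order.

(iv) *Other tails.* If prices are $\alpha$th powers of truncated Gaussians, for a fixed $0<\alpha<2$, the optimal order is $(\log 2L)^{-\alpha/2}$ (Theorems 4.3 and 5.1).

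These results need more information than those of [6]. Our policies know the law of the process and observe it before truncation at zero. The scheme in (ii) uses exact conditional expectations and quantiles, and we make no claim about its running time. We have not optimized the constants.

**1.2. Literature review.** We group related work by its approach to uncertainty.

*Online algorithms.* Adversarial packing has competitive ratios that are logarithmic in the number of constraints and in the range of the coefficients (Buchbinder and Naor [3]). When the optimum is known to within a constant factor, the dependence on the range can be removed, leaving a ratio of order $1/\log K$; see Kesselheim et al. [12]. This is the natural baseline for our model. We replace $\log K$ by $\sqrt{\log L}$.

*Prophet inequalities.* Under arbitrary dependence there is no constant guarantee even for one item (Hill and Kertz [9]). Known positive results restrict the dependence. The bounds of Immorlica et al. [10] for linear factor models degrade with the sparsity parameters of the loadings. Those of Livanos et al. [13] for Markov random fields degrade with the weighted degree. See Truong and Wang [19] and Correa et al. [7] for other structured models. We allow dense and arbitrarily strong dependence, and restrict the shape of the joint law. For independent values and general downward-closed constraints, see Rubinstein [16].

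*Fluid models and general correlations.* The closest work is [6]. From it we take the network model, the benchmark, and the idea of thinning a plan to fit realized demand. Chen and Farias [5] treat single-product pricing under similar demand shocks, and Akan and Ata [1] characterize optimal bid prices in a stochastic fluid model. Cetin et al. [4] approximate the optimal *online* packing policy under general correlations, which is a different benchmark from ours.

*Reoptimization.* Solving offline problems on sampled scenarios is well established (Talluri and van Ryzin [18], Vera and Banerjee [20]). Bayrak et al. [2] use conditional expectations of an offline solution to derive a $1/n$ guarantee for $n$ correlated rewards. Our addition is to damp the scenarios. The analysis combines a classical energy inequality (see Garsia [8]) with Nelson's hypercontractivity theorem [14]. Using the Gaussian noise operator to control a projection is a familiar idea in Banach space theory (Pisier [15]).

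**2. Model.** We use a discrete-time version of the model of [6], with random prices.

*System.* There are finitely many sources $i$ and edges $e$, and there are $K$ resources and $N$ periods. Edge $e$ leaves source $i(e)$.

(i) *Information.* Let $g=(g_1,\dots,g_N)$ consist of independent standard Gaussian vectors, each of finite positive dimension. The vector $g_t$ is observed at the start of period $t$. Write $\mathcal F_t=\sigma(g_1,\dots,g_t)$.

(ii) *Demands and prices.* In period $t$, source $i$ receives demand $\Lambda_{i,t}(g)\ge0$ and edge $e$ has price $p_{e,t}(g)\ge 0$. Both are $\mathcal F_t$-measurable.

(iii) *Resources.* A unit on edge $e$ consumes $A_{k,e}\ge0$ of resource $k$. We rescale so that every initial stock is one. Each column of $A$ has at most $L\ge1$ nonzero entries.

*Control.* An allocation $z\ge0$ is feasible if

$$\sum_{e:\,i(e)=i}z_{e,t}\le\Lambda_{i,t}\quad\forall i,t,\qquad\qquad \sum_{e,t}A_{k,e}z_{e,t}\le1\quad\forall k.\tag{1}$$

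A policy chooses $z_{\cdot,t}$ from $g_1,\dots,g_t$ and independent randomization. It must be feasible almost surely.

*The problem.* Let $J^*$ be the supremum of $\mathbb E\sum_{e,t}p_{e,t}z_{e,t}$ over policies. Let $\mathrm{LP}(p,\Lambda)$ be the maximum of $\sum_{e,t}p_{e,t}z_{e,t}$ subject to (1). The benchmark is $J^{\rm UB}=\mathbb E\,\mathrm{LP}(p,\Lambda)\ge J^*$.

**2.1. A family of price and demand models.**

ASSUMPTION 2.1. *Structure of prices and demands:*

(i) $p_{e,t}=(\bar p_{e,t})^+$ *and* $\Lambda_{i,t}=(\bar\Lambda_{i,t})^+$, *where* $\bar p_{e,t}$ *and* $\bar\Lambda_{i,t}$ *are affine functions of* $(g_1,\dots,g_t)$.

(ii) *The means* $\mu_{e,t}=\mathbb E\bar p_{e,t}$ *and* $\lambda_{i,t}=\mathbb E\bar\Lambda_{i,t}$ *are nonnegative.*

(iii) *For a fixed* $r\in[0,1)$, *the correlation of* $\bar p_{e,t}$ *with* $\bar\Lambda_{i(e),t}$ *is at least* $-r$ *whenever both are nondegenerate.*

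Every jointly Gaussian process $(\bar p,\bar\Lambda)$ can be written as in (i), using its standardized innovations. Means and variances may vary arbitrarily over time. Condition (iii) concerns only a price and its own demand in the same period. It holds with $r=0$ if demand is deterministic or independent of prices.

For standard normals $Z_1,Z_2$ that are jointly Gaussian with correlation $-r$, put

$$\gamma=\mathbb P(Z_1\ge0,\ Z_2\ge1/2)>0 .$$

For $r=0$ we have $\gamma>0.15$.

**2.2. Examples.** Three examples show why a new argument is needed. Each has one edge, one resource with $A=1$, and unit demand in every period. Let $Z$ be standard normal, with distribution function $\Phi$.

*Projecting the current price forward.* Let the prices be independent copies of $Z^+$, so that $J^{\rm UB}\sim\sqrt{2\ln N}$. Consider the scheme that treats the current price as permanent and, when it is positive, spreads the remaining stock evenly over the remaining periods. It earns at most $\mathbb E[Z\mid Z>0]<1$.

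*The fluid relaxation.* Let all prices equal the same $Z^+$, so that $J^{\rm UB}<1$. If the stock constraint is imposed only in expectation, one can sell $N$ units whenever $Z$ lies in its top $1/N$ tail. This has value asymptotic to $\sqrt{2\ln N}$.

*Gaussian marginals.* We adapt the classical example for dependent values [9]. Take events $B_1\supset\dots\supset B_n$ with $\mathbb P(B_j)=2^{-j}$. Choose $h_j\in[2^j,2^{j+1}]$ so that $N_j=2^{-j}/\mathbb P(Z>h_j)$ is an integer, and give phase $j$ exactly $N_j$ periods.

On $B_j$, one uniformly chosen period of phase $j$ draws $\bar p$ from the law of $Z$ given $Z>h_j$. Every other period of the phase, and every period if $B_j$ fails, takes the $U$-quantile of the law of $Z$ given $Z\le h_j$. Here $U$ is one uniform variable shared by all phases. The chain of events, the variable $U$ and the other draws are independent.

Each $\bar p$ is standard normal, and $J^{\rm UB}\ge n/2$. A price in phase $j$ is at most $\Phi^{-1}(U)^++(2^{j+1}+O_j)\mathbf 1_{B_j}$, where the overshoot $O_j$ above $h_j$ has mean at most $1/2$. Since $2^j\mathbf 1_{B_j}$ is a martingale of mean one, every policy earns at most $0.4+2+0.5<3$. So no argument based on marginals alone can give a uniform guarantee.

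**3. A damped reoptimization scheme.** Fix $\rho\in(0,1/2]$ and put $s=\sqrt{1-\rho^2}$. With $h$ an independent copy of $g$, define the *damped scenario* $g'$ and the noise operator $T_\rho$ by

$$g'=\rho g+sh,\qquad (T_\rho f)(g)=\mathbb E[f(g')\mid g].$$

The pair $(g,g')$ is exchangeable. To sample $g'$ given $\mathcal F_t$, apply this formula to the first $t$ blocks and draw the others afresh.

We value a scenario at the shrunken prices

$$v_{e,t}(g')=\big((1-\rho)\mu_{e,t}+\rho\,\bar p_{e,t}(g')\big)^+\ \ge\ \rho\,p_{e,t}(g').$$

Let $y(g')$ be the lexicographically first optimal solution of $\mathrm{LP}(v(g'),\Lambda(g'))$. Its expected value satisfies

$$V_\rho:=\mathbb E\sum_{e,t}v_{e,t}(g')\,y_{e,t}(g')\ \ge\ \rho\,J^{\rm UB}.\tag{2}$$

**3.1. The scheme.** Set $q=\lceil 2\log_2(10^6K/\gamma^6)\rceil$ and $\rho=1/\sqrt q$.

> **Damped Reoptimization**
>
> In each period $t$:
>
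> 1. draw $q$ scenarios $g^{t,1},\dots,g^{t,q}$ independently from the law of $g'$ given $\mathcal F_t$;
> 2. compute $\hat y_{e,t}=\frac1q\sum_l y_{e,t}(g^{t,l})$ and $\hat\Lambda_{i,t}=\frac1q\sum_l\Lambda_{i,t}(g^{t,l})$;
> 3. propose $\hat z_{e,t}=\frac1{12}\min\{1,\Lambda_{i(e),t}(g)/\hat\Lambda_{i(e),t}\}\,\hat y_{e,t}$;
> 4. implement the proposal if the remaining stock suffices, and otherwise allocate nothing.

Here and below, a factor $\min\{1,\cdot/0\}$ is read as one. Proposals always satisfy the source constraints in (1).

**3.2. Damping preserves value.** An edge that is attractive in the scenario has a fair chance of being attractive in reality. The next two lemmas are proved in Appendix A.

LEMMA 3.1. *Let* $\rho\in(0,1/2]$. *Fix* $e,t$ *and drop the subscripts* $(e,t)$ *and* $(i(e),t)$. *Condition on a scenario* $g'$ *with* $v(g')>0$ *and* $\Lambda(g')>0$. *With conditional probability at least* $\gamma$, *all of the following hold:*

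$$p(g)\ge v(g'),\qquad \Lambda(g)\ge\rho\Lambda(g'),\qquad (T_\rho\Lambda)(g)+\rho\Lambda(g')\le(1+\rho)\Lambda(g).$$

The second lemma says that the hindsight revenue is not carried by a rare event.

LEMMA 3.2. $\|\mathrm{LP}(p,\Lambda)\|_2\le16\gamma^{-2}J^{\rm UB}$.

**3.3. A balancing property.** Each plan $y(g')$ is feasible in its own scenario. The difficulty is that the scheme takes each period's decision from a different conditional law, and these decisions need not fit together. Damping controls their total consumption, however many periods there are.

We use three standard facts (Nelson [14]; see Janson [11]). For $a,b\in[0,1]$ and $f\in L^2$,

$$T_aT_b=T_{ab},\qquad \|T_af-\mathbb Ef\|_2\le a\|f\|_2,\qquad \|T_af\|_q\le\|f\|_2\ \text{ if }q\ge2,\ a^2(q-1)\le1.\tag{3}$$

LEMMA 3.3 (BALANCING). *Let* $c_1,\dots,c_N\ge0$ *be functions of the whole scenario with* $\sum_tc_t\le1$. *Put*

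$$m=\mathbb E\sum_tc_t,\qquad H=\sum_t\mathbb E[c_t(g')\mid\mathcal F_t].$$

*If* $q\ge2$ *and* $\rho^2q\le1$, *then* $\|H-m\|_q\le\rho\sqrt{2qm}$.

PROOF. Let $f_t=\mathbb E[c_t(g)\mid\mathcal F_t]$ and $G=\sum_tf_t$, so that $\mathbb EG=m$. We have

$$\mathbb E\Big[\sum_{t'\ge t}f_{t'}\,\Big|\,\mathcal F_t\Big]=\mathbb E\Big[\sum_{t'\ge t}c_{t'}(g)\,\Big|\,\mathcal F_t\Big]\le1 .$$

Hence $\mathbb EG^2\le2\sum_t\mathbb E[f_t\sum_{t'\ge t}f_{t'}]\le2m$.

The blocks of $g'$ after period $t$ are standard Gaussian and independent of the first $t$ blocks of both $g$ and $g'$. Integrating them out gives $\mathbb E[c_t(g')\mid\mathcal F_t]=(T_\rho f_t)(g)$. Thus $H=T_\rho G$. By (3),

$$\|H-m\|_q=\big\|T_{1/\sqrt q}\,(T_{\rho\sqrt q}\,G-m)\big\|_q\le\|T_{\rho\sqrt q}\,G-m\|_2\le\rho\sqrt q\,\sqrt{2m}.\qquad\square$$

The identity $H=T_\rho G$ is the source of the square root. Controlling $K$ resources requires moments of order $q\approx\log K$. Damping controls those moments at the cost of a factor $\rho\approx q^{-1/2}$ in revenue.

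**3.4. A performance guarantee.**

THEOREM 3.1. *Under Assumption 2.1, damped reoptimization solves* $q=\lceil 2\log_2(10^6K/\gamma^6)\rceil$ *linear programs per period and has expected revenue at least*

$$\frac{\gamma}{60\sqrt q}\,J^{\rm UB}.$$

PROOF. Let $R=\sum_{e,t}p_{e,t}\hat z_{e,t}$ be the revenue of all the proposals. We bound $\mathbb ER$ from below and then bound the loss from running out of stock.

Fix $e,t,l$, drop the subscripts, and write $g'$ for $g^{t,l}$. Suppose that $v(g')y(g')>0$, which implies $\Lambda(g')>0$. Given $\mathcal F_t$ and $g'$, the mean of $\hat\Lambda$ is at most $T_\rho\Lambda+\rho\Lambda(g')$, because $1/q\le\rho$. On the event of Lemma 3.1, Jensen's inequality therefore gives

$$\mathbb E\big[\min\{1,\Lambda(g)/\hat\Lambda\}\,\big|\,\mathcal F_t,g'\big]\ge\mathbb E\Big[\frac{\Lambda(g)}{\Lambda(g)+\hat\Lambda}\,\Big|\,\mathcal F_t,g'\Big]\ge\frac1{2+\rho}\ge\frac25 .$$

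On the same event $p(g)\ge v(g')$. Summing over $e,t,l$ and using (2),

$$\mathbb ER\ge\frac{\gamma}{30}V_\rho\ge\frac{\gamma}{30\sqrt q}J^{\rm UB}.\tag{4}$$

For resource $k$, apply Lemma 3.3 to $c_t=\sum_eA_{k,e}y_{e,t}$. The resulting variable $H_k$ satisfies $\|H_k\|_q\le1+\sqrt2$. Let $\hat H_k=\sum_{e,t}A_{k,e}\hat y_{e,t}$. Given $g$, the variable $q\hat H_k$ is a sum of independent terms in $[0,1]$ with total mean $qH_k$. Since $e^x\le1+2x$ on $[0,1]$,

$$\mathbb E\exp\big(q(\hat H_k-2H_k)\big)\le1 .$$

It follows that $\mathbb P(\hat H_k-2H_k>x)\le e^{-qx}$, so the $q$th moment of $(\hat H_k-2H_k)^+$ is at most $q!/q^q\le1$. Hence $\|\hat H_k\|_q\le3+2\sqrt2<6$. For $M=\max_k\hat H_k/12$ we obtain

$$\mathbb E[M^2\mathbf 1_{M>1}]\le\mathbb EM^q\le K2^{-q}.$$

If $M\le1$, every proposal is implemented. If $M>1$, then $\hat z/M$ satisfies (1), so $R\le M\cdot\mathrm{LP}(p,\Lambda)$. By the Cauchy–Schwarz inequality and Lemma 3.2,

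$$\mathbb E[R\,\mathbf 1_{M>1}]\le16\gamma^{-2}\sqrt{K2^{-q}}\,J^{\rm UB}\le\frac{\gamma}{60\sqrt q}J^{\rm UB}.$$

The last step uses $2^q/q\ge2^{q/2}\ge10^6K/\gamma^6$. Subtracting this from (4) proves the theorem. $\square$

**4. A scheme that uses booking limits.** Theorem 3.1 makes it unlikely that any resource runs out. To replace $K$ by $L$, we must tolerate local shortages. It is not enough that each shortage be rare, because the most valuable uses of a resource might occur exactly when it is short.

We therefore divide each resource among classes of increasing value and decreasing mean consumption. By Lemma 3.3, a class with mean consumption $m$ needs a safety stock of order only $m^{1/4}$. These safety stocks are summable.

**4.1. The scheme.** Choose $\delta,\varepsilon\in(0,1]$, and now set

$$q=\log_2(16L/\varepsilon)\ge4,\qquad\rho=\delta/\sqrt q\le1/2 .$$

Define $v$, $y$ and $V_\rho$ as in §3.

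Call a triple $(g',e,t)$ with $A_{k,e}>0$ a *request* for resource $k$. Its *weight* is $A_{k,e}y_{e,t}(g')$ and its *yield* is $v_{e,t}(g')/A_{k,e}$. Integrating the weights against the law of $g'$ defines a measure on requests. This measure has no atoms and has total mass $m_k\le1$. We ignore null sets and resources with $m_k=0$.

Sort the requests by increasing yield, splitting ties as needed. Cut them into consecutive classes $j=1,2,\dots$ of mass $m_{k,j}=2^{-j}m_k$. Choose $\tau_{k,j}$ so that yields are at most $\tau_{k,j}$ in class $j$ and at least $\tau_{k,j}$ in class $j+1$. Each edge uses at most $L$ resources, so

$$\sum_{k,j}\tau_{k,j}m_{k,j}=2\sum_{k,j}\tau_{k,j}m_{k,j+1}\le2\sum_k\mathbb E\sum_{t}\sum_{e:\,A_{k,e}>0}v_{e,t}\,y_{e,t}\le2LV_\rho.\tag{5}$$

Let $c^{k,j}_t(g')$ be the total weight of the period-$t$ requests of scenario $g'$ in class $(k,j)$. Define a counter, a booking limit and a thinning factor:

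$$H^{k,j}_t=\sum_{t'\le t}\mathbb E[c^{k,j}_{t'}(g')\mid\mathcal F_{t'}],\qquad b_{k,j}=m_{k,j}+3\delta\,m_{k,j}^{1/4},\qquad\psi_{i,t}=\min\Big\{1,\frac{\Lambda_{i,t}(g)}{(T_\rho\Lambda_{i,t})(g)}\Big\}.$$

> **Damped Reoptimization with Booking Limits**
>
> In each period $t$:
>
> 1. declare class $(k,j)$ open if $H^{k,j}_t\le b_{k,j}$;
> 2. let $O_{e,t}$ be the indicator that $(g',e,t)$ lies in an open class of every resource that $e$ uses;
> 3. allocate $z_{e,t}=\dfrac{\psi_{i(e),t}}{1+16\delta}\ \mathbb E[y_{e,t}(g')\,O_{e,t}\mid\mathcal F_t]$.

Let $J^{\rm B}$ denote the expected revenue of this policy.

**4.2. Preliminary properties.**

LEMMA 4.1. *The policy is feasible.*

PROOF. Source $i$ allocates at most $\psi_{i,t}T_\rho\Lambda_{i,t}\le\Lambda_{i,t}$ in period $t$. The counter $H_t^{k,j}$ is nondecreasing in $t$ and includes the current period. So class $(k,j)$ consumes at most $b_{k,j}/(1+16\delta)$ of resource $k$ over the horizon. Finally, $\sum_jb_{k,j}\le1+3\delta\sum_{j\ge1}2^{-j/4}\le1+16\delta$. $\square$

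Let $\sigma_{i,t}$ be the standard deviation of $\bar\Lambda_{i,t}$. With the convention $0/0=0$, put

$$\nu=\max_{i,t}\sigma_{i,t}/\lambda_{i,t}\in[0,\infty],\qquad\Gamma=\max\{\gamma,\,1-3\nu\}.$$

The next lemma is proved in Appendix B.

LEMMA 4.2. (i) *Let* $w_{e,t}=\min\{p_{e,t}(g),\,2v_{e,t}(g')\}$. *Whenever* $\Lambda_{i(e),t}(g')>0$,

$$\mathbb E[w_{e,t}\,\psi_{i(e),t}\mid g']\ge\frac{\Gamma}{1+\rho}\,v_{e,t}(g').$$

(ii) $V_\rho\ge(1-\nu)^+\,\mathrm{LP}(\mu,\lambda)$.

**4.3. Performance analysis.**

THEOREM 4.1. *Under Assumption 2.1,*

$$J^{\rm B}\ge\frac1{1+16\delta}\Big(\frac{\Gamma}{1+\rho}-\varepsilon\Big)V_\rho .$$

PROOF. The price and the thinning factor in period $t$ are $\mathcal F_t$-measurable. Also $p_{e,t}\ge w_{e,t}$ and $w_{e,t}\psi_{i(e),t}\le2v_{e,t}(g')$. Lemma 4.2(i) then gives

$$(1+16\delta)J^{\rm B}=\mathbb E\sum_{e,t}p_{e,t}(g)\,\psi_{i(e),t}\,y_{e,t}(g')\,O_{e,t}\ge\frac{\Gamma}{1+\rho}V_\rho-2\Delta,\tag{6}$$

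where $\Delta=\mathbb E\sum_{e,t}v_{e,t}(g')y_{e,t}(g')(1-O_{e,t})$ is the value of the blocked requests.

Charge each blocked request to every closed class that contains it. Whether a class is closed in period $t$ is $\mathcal F_t$-measurable. With $H_0^{k,j}=0$, this gives

$$\Delta\le\sum_{k,j}\tau_{k,j}\,\mathbb E\sum_t\big(H^{k,j}_t-H^{k,j}_{t-1}\big)\mathbf 1\{H^{k,j}_t>b_{k,j}\}\le\sum_{k,j}\tau_{k,j}\,\mathbb E\big[H^{k,j}_N\,\mathbf 1\{H^{k,j}_N>b_{k,j}\}\big].\tag{7}$$

Fix a class, and write $H=H_N^{k,j}$, $m=m_{k,j}$ and $\eta=3\delta m^{1/4}$. Lemma 3.3 gives $\|H-m\|_q\le\delta\sqrt{2m}$. On the event $H>m+\eta$ we have $H\le(m+\eta)\big((H-m)/\eta\big)^q$. Since $m+\eta\le4$ and $q\ge4$,

$$\mathbb E[H\,\mathbf 1\{H>m+\eta\}]\le4\Big(\frac{\sqrt2}{3}\,m^{1/4}\Big)^q\le4\cdot2^{-q}\,m .$$

By (5) and (7), $2\Delta\le16L\,2^{-q}V_\rho=\varepsilon V_\rho$. Substituting in (6) completes the proof. $\square$

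THEOREM 4.2. *Suppose that Assumption 2.1 holds and that every edge uses at most* $L$ *resources.*

(i) *With* $\delta=1$ *and* $\varepsilon=\gamma/3$,

$$J^{\rm B}\ge\frac{\gamma}{51\sqrt{\log_2(48L/\gamma)}}\;J^{\rm UB}.$$

(ii) *With* $\delta=\varepsilon\le\Gamma/18$,

$$J^{\rm B}\ge(\Gamma-18\varepsilon)\max\Big\{\frac{\varepsilon\,J^{\rm UB}}{\sqrt{\log_2(16L/\varepsilon)}},\ (1-\nu)^+\,\mathrm{LP}(\mu,\lambda)\Big\}.$$

PROOF. In (i), the coefficient of $V_\rho$ in Theorem 4.1 is at least $(2\gamma/3-\gamma/3)/17$. In (ii), it is at least $\Gamma(1-17\varepsilon)-\varepsilon\ge\Gamma-18\varepsilon$, because $\rho\le\varepsilon$. Now apply (2) and Lemma 4.2(ii). $\square$

Part (ii) combines robustness with near-optimality. Fix a network with positive mean demands and let the covariance tend to zero. Then $\nu\to0$ and $J^{\rm UB}\to\mathrm{LP}(\mu,\lambda)$. If this limit is positive, the limiting ratio of the same policy is at least $1-18\varepsilon$.

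**4.3.1. Other price tails.** The analysis uses little about prices beyond Lemma 3.1.

THEOREM 4.3. *Let* $\alpha>0$, *and modify Assumption 2.1 by taking* $p_{e,t}=((\bar p_{e,t})^+)^\alpha$. *Then*

$$J^*\ge\frac{\gamma}{51}\big(\log_2(48L/\gamma)\big)^{-\alpha/2}J^{\rm UB}.$$

PROOF. Run the scheme of §4.1 with $v(g')=\rho^\alpha p(g')$, so that $V_\rho=\rho^\alpha J^{\rm UB}$. On the event used to prove Lemma 3.1 we have $\bar p(g)\ge\rho\bar p(g')$, so that lemma still holds. It gives Lemma 4.2(i) with $\gamma$ in place of $\Gamma$, exactly as in Appendix B. The proofs of Theorem 4.1 and Theorem 4.2(i) then apply with this replacement. $\square$

**5. A matching bound for all policies.** We now show that the exponents above cannot be improved. The case $\alpha=1$ is Assumption 2.1 with $r=0$.

THEOREM 5.1. *For each* $\alpha\in(0,2)$ *there is a constant* $C_\alpha$ *with the following property. For every* $K\ge1$, *some instance of the model of Theorem 4.3 with at most* $K$ *resources has*

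$$J^*\le C_\alpha(\log2K)^{-\alpha/2}J^{\rm UB},\qquad J^{\rm UB}>0.$$

*The instance has one source with unit demand in each period, a* $0$–$1$ *matrix* $A$, *and prices that are independent across periods.*

In the construction, each edge carries a guess about the shocks of all periods. The resources allow any single guess to be followed throughout the horizon. They prevent a policy from repeatedly switching to a guess that fits the latest shock.

**5.1. Tests with short descriptions.** Fix $\alpha<\alpha_1<\alpha_2<2$, depending only on $\alpha$. For $a\ge1$, put

$$B_a=\lceil a^{\alpha_1}\rceil,\qquad\beta_a=a^{-\alpha_2}.$$

Let $n\ge4$ be a power of two, and let $d=n^2$. A *test at level* $a$ is a vector in

$$\Theta_a=\{\theta\in\mathbb Z^d:\|\theta\|_1\le4\beta_ad\}.$$

The test *flags* $u\in\{\pm1\}^d$ if $\langle u,\theta\rangle\ge\beta_aan/2$. Call $\xi\in\mathbb R^d$ *regular* if $\|\xi\|_1\le d$.

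The next lemma is proved in Appendix C by random rounding, in the spirit of Maurey's empirical method.

LEMMA 5.1. *There are a power of two* $a_0$ *and a constant* $C$, *depending only on* $\alpha$, *such that the following holds for* $a_0\le a\le n$. *We have* $B_a\ln|\Theta_a|\le Cd$, *and there is a randomized map* $\xi\mapsto\theta\in\Theta_a$ *with two properties.*

(i) *If* $\xi$ *is regular and* $\langle u,\xi\rangle\ge an$, *then* $\theta$ *flags* $u$ *with probability at least* $1/2$.

(ii) *If* $\xi$ *is standard Gaussian and* $u$ *is fixed, then* $\theta$ *flags* $u$ *with probability at most* $1/(2B_a)$.

**5.2. The network.** Let $n\ge a_0$, let $N=n^2$, and let each $g_t$ have dimension $d$. A *guess* is a sequence $u=(u_1,\dots,u_N)$ of vectors in $\{\pm1\}^d$. There is an edge $(t,u)$ for every period $t$ and guess $u$. In period $t$ this edge has

$$\bar p=\langle u_t,g_t\rangle/n,$$

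and in all other periods it has $\bar p=0$.

The *levels* are $a=a_0,2a_0,\dots,n$. For each level, split the horizon into at most $2N/B_a$ blocks, each of at most $B_a$ consecutive periods. Create one resource for every level $a$, block $S$ of that level, and choice of tests $(\theta_t)_{t\in S}\in\Theta_a^S$. Edge $(t,u)$ consumes one unit of this resource exactly when

$$t\text{ is the last period }t'\in S\text{ in which }\theta_{t'}\text{ flags }u_{t'}.\tag{8}$$

By Lemma 5.1, the number of resources is at most $nNe^{Cd}\le e^{C'n^2}$, where $C'$ depends only on $\alpha$.

**5.3. Analysis.**

PROOF OF THEOREM 5.1. Write $X_t=\|g_t\|_1/d$. This variable has mean $\sqrt{2/\pi}\in(0.79,0.8)$ and variance below $0.4/d$.

*The clairvoyant.* Fix a guess $u$. By (8), each resource is used by at most one of the edges $(1,u),\dots,(N,u)$. So allocating one unit to $(t,u)$ in each period $t$ is feasible. Take $u_t=\operatorname{sign}(g_t)$. Chebyshev's inequality gives $\mathbb P(X_t\ge1/2)\ge1/2$, and hence

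$$J^{\rm UB}\ge N\,\mathbb E(nX_1)^\alpha\ge Nn^\alpha/8.\tag{9}$$

*An arbitrary policy.* Let $Y_{a,t}$ be the amount that the policy allocates in period $t$ to edges with $\bar p\ge a$, multiplied by the indicator that $g_t$ is regular.

Fix a level $a$ and a block $S$. For each $t\in S$, generate $\theta_t$ from $g_t$ by Lemma 5.1, using fresh randomness that the policy does not see. This selects a random resource. Its consumption is at most one, because the policy respects every resource constraint.

Condition on $\mathcal F_t$ and on the policy's randomization. Suppose that $g_t$ is regular and that edge $(t,u)$ has $\bar p\ge a$. Then $\theta_t$ flags $u_t$ with probability at least $1/2$. The later tests in $S$ are independent of the conditioning and of $\theta_t$. By a union bound, with probability at least $1/2$ none of them flags its component of $u$.

So the edge uses the selected resource with conditional probability at least $1/4$. It follows that $\sum_{t\in S}\mathbb EY_{a,t}\le4$. Summing over blocks,

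$$\sum_t\mathbb EY_{a,t}\le8N/B_a\le8Na^{-\alpha_1}.\tag{10}$$

When $g_t$ is regular, every edge has $\bar p\le n$, so its price is at most $a_0^\alpha+\sum_a(2a)^\alpha\mathbf 1\{\bar p\ge a\}$. When $g_t$ is not regular, we have $1<X_t\le5(X_t-\mathbb EX_t)$. The expected revenue in period $t$ from this second case is at most

$$n^\alpha\,\mathbb E[X_t^2\mathbf 1_{X_t>1}]\le10n^\alpha/d\le10 .$$

Together with (10), these bounds give

$$J^*\le N\Big(10+a_0^\alpha+32\sum_aa^{\alpha-\alpha_1}\Big).$$

The sum is bounded by a convergent geometric series that depends only on $\alpha$. By (9), $J^*/J^{\rm UB}=O(n^{-\alpha})$.

Given $K$, take the largest power of two $n$ with $e^{C'n^2}\le K$. For large $K$ this $n$ is at least $\max\{4,a_0\}$ and is of order $\sqrt{\log K}$. The remaining bounded range of $K$ is covered by a one-resource instance after enlarging $C_\alpha$. $\square$

In a network with at most $L$ resources, every edge uses at most $L$ of them. Theorems 4.2, 4.3 and 5.1 therefore combine as follows.

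COROLLARY 5.1. *Fix* $r\in[0,1)$. *Over all instances that satisfy Assumption 2.1, have* $J^{\rm UB}>0$, *and use at most* $L$ *resources per edge,*

$$\inf\frac{J^*}{J^{\rm UB}}=\Theta\Big(\frac1{\sqrt{\log2L}}\Big).$$

*For the prices of Theorem 4.3 with fixed* $\alpha\in(0,2)$, *the infimum is* $\Theta((\log2L)^{-\alpha/2})$. *Both statements remain true when* $L$ *bounds the total number of resources.*

**6. Conclusion.** In the Gaussian model of Assumption 2.1, the worst-case cost of not knowing future prices is a factor of order $\sqrt{\log 2L}$. The hard instances have deterministic demand and independent periods. Adding volatile demand and arbitrary dependence over time thus changes the worst case by only a constant factor. Three questions remain.

(i) *Less information.* What can be guaranteed from a few historical paths, or when only the truncated process is observed?

(ii) *Computation.* Theorem 3.1 gives a finite-sample scheme in terms of $K$. We have not analyzed a sampled version of the booking limits.

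(iii) *Constants.* Our constants are far from sharp. The best amount of damping on real networks is a question for experiments.

**Appendix A. Proofs for §3.2**

PROOF OF LEMMA 3.1. Let $\sigma_p$ and $\sigma$ be the standard deviations of $\bar p$ and $\bar\Lambda$. Given $g'$ with $v(g')>0$ and $\Lambda(g')>0$, exchangeability yields

$$\bar p(g)=(1-\rho)\mu+\rho\bar p(g')+s\sigma_pZ_1,\qquad\bar\Lambda(g)=(1-\rho)\lambda+\rho\Lambda(g')+s\sigma Z_2.\tag{A1}$$

Here $Z_1,Z_2$ are jointly Gaussian standard normals with correlation at least $-r$. If a variance is zero, take the corresponding $Z$ to be independent of everything else. The probability of $\{Z_1\ge0,\ Z_2\ge1/2\}$ is nondecreasing in the correlation (Slepian [17]), so it is at least $\gamma$.

Put $D=(1-\rho)\lambda+s\sigma/2$. On this event, $p(g)\ge v(g')$ and $\Lambda(g)\ge D+\rho\Lambda(g')$. For an independent standard normal $Z$ we have $\mathbb EZ^+\le1/2$, so for every $g$,

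$$(T_\rho\Lambda)(g)=\mathbb E_Z\big((1-\rho)\lambda+\rho\bar\Lambda(g)+s\sigma Z\big)^+\le\rho\Lambda(g)+D.\tag{A2}$$

The three claims follow. $\square$

PROOF OF LEMMA 3.2. Let $F(g)=\mathrm{LP}(p(g),\Lambda(g))$, which has finite moments of all orders. Take $\rho=1/2$, and let $y^*$ be an optimal hindsight allocation for $g'$. The allocation

$$\tfrac12\,y^*_{e,t}\,\mathbf 1\{\Lambda_{i(e),t}(g)\ge\Lambda_{i(e),t}(g')/2\}$$

is feasible for $g$. By Lemma 3.1 and $v\ge p/2$, its expected revenue given $g'$ is at least $\gamma F(g')/4$. So $T_{1/2}F\ge\gamma F/4$ pointwise, and (3) gives $\|F\|_4\le(4/\gamma)\|F\|_2$. Hölder's inequality $\|F\|_2\le\|F\|_1^{1/3}\|F\|_4^{2/3}$ now gives $\|F\|_2\le(4/\gamma)^2\|F\|_1$. $\square$

**Appendix B. Proof for §4.2**

PROOF OF LEMMA 4.2. (i) Drop the subscripts and assume $v=v(g')>0$. On the event of Lemma 3.1 we have $w\ge v$ and $\psi\ge1/(1+\rho)$. This proves the bound with $\gamma$ in place of $\Gamma$.

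Now let $\nu<1/3$. Since $\Lambda(g')>0$, we have $\lambda>0$, and so $D\ge\lambda/2>0$. By (A2) and (A1),

$$(1+\rho)\psi\ge\min\{1,\Lambda(g)/D\}\ge1-\frac{s\sigma}{D}\,(\tfrac12-Z_2)^+\ge1-2\nu\,(\tfrac12-Z_2)^+.$$

Given $g'$, the variable $w$ is a Gaussian with mean $v$ clipped to $[0,2v]$. By symmetry its mean is $v$. As $\mathbb E(\frac12-Z_2)^+<0.7$, we obtain

$$(1+\rho)\,\mathbb E[w\psi\mid g']\ge v-2v\cdot2\nu\cdot0.7\ge(1-3\nu)v .$$

(ii) Assume $\nu<1$, and let $y^0$ be optimal for $\mathrm{LP}(\mu,\lambda)$. The allocation $y^0_{e,t}\min\{1,\Lambda_{i(e),t}(g')/\lambda_{i(e),t}\}$ is feasible in scenario $g'$. Consider a pair $(e,t)$ with $y^0_{e,t}>0$, so that $\lambda>0$. By symmetry, $\min\{v,2\mu\}$ has mean $\mu$. Hence

$$\mathbb E\big[v\min\{1,\Lambda/\lambda\}\big]\ge\mu-2\mu\,\mathbb E(1-\Lambda/\lambda)^+\ge\mu\big(1-2\nu/\sqrt{2\pi}\big)\ge(1-\nu)\mu .$$

Multiply by $y^0_{e,t}$ and sum. $\square$

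**Appendix C. Proof for §5.1**

PROOF OF LEMMA 5.1. Let $C_0=\mathbb E[|Z|e^{|Z|+1}]\ge1$ for a standard normal $Z$, and write $\beta=\beta_a$. Since $\beta a^2=a^{2-\alpha_2}$, we can choose $a_0$ so that for all $a\ge a_0$,

$$\beta\le1/2,\qquad\beta a^2\ge16,\qquad\exp\big(-\beta a^2/(16C_0)\big)\le1/(2B_a).$$

To count the tests, note that

$$|\Theta_a|\,\beta^{4\beta d}\le\sum_{\theta\in\mathbb Z^d}\beta^{\|\theta\|_1}=\Big(\frac{1+\beta}{1-\beta}\Big)^d\le e^{3\beta d}.$$

Therefore $B_a\ln|\Theta_a|\le2a^{\alpha_1-\alpha_2}(3+4\alpha_2\ln a)\,d\le Cd$.

Round each coordinate $\beta\xi_j$ independently and without bias to an adjacent integer $\tilde\theta_j$. Set $\theta=\tilde\theta$ if $\tilde\theta\in\Theta_a$. Otherwise set $\theta=0$, which flags nothing. Given $\xi$,

$$\mathbb E\tilde\theta_j=\beta\xi_j,\qquad\mathbb E|\tilde\theta_j|=\beta|\xi_j|,\qquad\operatorname{Var}\tilde\theta_j\le\beta|\xi_j|.$$

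(i) For regular $\xi$, Markov's inequality gives $\mathbb P(\tilde\theta\notin\Theta_a)\le1/4$. The variable $\langle u,\tilde\theta\rangle$ has mean at least $\beta an$ and variance at most $\beta d$. By Chebyshev's inequality, it falls below $\beta an/2$ with probability at most $4/(\beta a^2)\le1/4$.

(ii) For Gaussian $\xi$, the $\tilde\theta_j$ are independent and symmetric, and $|\tilde\theta_j|\le|\xi_j|+1$. So for $0\le x\le1$,

$$\mathbb E\,e^{xu_j\tilde\theta_j}=\mathbb E\cosh(x\tilde\theta_j)\le1+x^2\,\mathbb E\big[|\tilde\theta_j|e^{|\xi_j|+1}\big]\le e^{C_0\beta x^2}.$$

Take $x=a/(4C_0n)\le1$. Then

$$\mathbb P\big(\langle u,\tilde\theta\rangle\ge\beta an/2\big)\le\exp\big(-x\beta an/2+C_0\beta dx^2\big)=\exp\big(-\beta a^2/(16C_0)\big)\le\frac1{2B_a}.\qquad\square$$
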